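# Approximation Thresholds for Global Bi-Level Optimization with a Strongly Convex Upper Level and a PL Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized first-order methods can find stationary points of bi-level problems whose lower level satisfies the Polyak–Łojasiewicz (PL) condition. We determine how far this guarantee can be strengthened toward global optimality. We assume that the upper-level loss is nonnegative, smooth and strongly convex, with condition number $\kappa_f$. The lower-level loss is smooth and PL, with condition number $\kappa$ and a Lipschitz Hessian. For $\kappa$ above an absolute constant, the best approximation ratio achievable in high dimension with polynomially many stochastic gradients is $\Theta(1+\min\{\kappa\kappa_f,\nu^2\})$, where $\nu$ is a normalized Hessian Lipschitz constant. For $\nu\le1$, the ratio is one. For unrestricted $\nu$ and $\kappa\to\infty$, we also find the leading constant. The best ratio for returning a nearly feasible pair $(x,y)$ is $(2+o(1))\kappa\kappa_f$ under the PL condition alone, and $(1+o(1))\kappa\kappa_f$ under lower-level strong convexity. Beating these thresholds requires exponentially many queries, even with exact derivatives of every order.

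## 1. Introduction

Consider $K$ workers on a connected graph who wish to solve

$$\min_{x\in\mathbb R^{d_x},\ y\in Y^*(x)} f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^{d_y}} g(x,y),\tag{1}$$

where $f=\frac1K\sum_k f^{(k)}$ and $g=\frac1K\sum_k g^{(k)}$. Write $\mathcal L(x)=\min_{y\in Y^*(x)}f(x,y)$ and $\mathcal L^*=\min_x\mathcal L(x)$.

Zhang et al. (2026) give a Hessian-free algorithm that finds an $\epsilon$-stationary point of $\mathcal L$ in $O(\kappa^9K^{-1}(1-\lambda)^{-2}\epsilon^{-5})$ iterations, where $1-\lambda$ is the spectral gap. Their main point is that PL conditions can replace lower-level strong convexity. However, a stationary point can be far from optimal. Section 5 gives a strict local minimizer of value $\Omega(\kappa^2)\mathcal L^*$ for the simplest upper level, $f=\frac12(x^2+y^2)$. Going further raises two challenges.

**Challenge in algorithm design: the accurate reformulation is nonconvex.** Penalty methods use a small parameter $\rho$ to approximate Eq. (1), and so inherit its nonconvexity even when $f$ is strongly convex. *What global guarantee can a first-order method provide?*

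**Challenge in analysis: stationarity lower bounds do not address solution quality.** They allow an algorithm with a larger polynomial budget to reach $\mathcal L^*$. *Where does tractability end, and is the PL condition still as good as strong convexity at that boundary?*

We answer both questions for nonnegative, smooth, strongly convex $f$, under the assumptions of Section 4.1.

**Contributions in algorithm design.** We use the reformulation of Zhang et al. with a *large* $\rho$, which makes it convex, and then restore feasibility. The resulting ratio is $1+2\kappa\kappa_f$. It improves asymptotically by a factor of two when lower-level solutions are unique. A second penalty gives ratio at most $1+\nu^2/4$.

**Contributions in lower bounds.** For large $\kappa$, the better of the two penalties is optimal up to an absolute constant. For unrestricted $\nu$, the first has the optimal leading constant. Thus *replacing strong convexity by the PL condition asymptotically doubles the best achievable ratio.*

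To our knowledge, these are the first matching upper and lower bounds on the global approximation ratio for these classes. They concern the quality of the output. We do not optimize the polynomial running time or improve the $\epsilon^{-5}$ stationarity rate.

## 2. Related Work

### 2.1. Stationarity in Bi-level Optimization

Shen & Chen (2023), Kwon et al. (2024) and Chen et al. (2024) developed value-function penalties for PL lower levels. For strongly convex lower levels, recent lower bounds include $\Omega(\kappa^{5/2}\epsilon^{-2})$ with exact gradients (Chen et al., 2026) and $\Omega(\kappa^8\epsilon^{-6})$ with bounded-variance noise (Gu et al., 2026). These bounds concern finding small hypergradients.

### 2.2. Global Bi-level Optimization

Existing global guarantees assume a favorable landscape, such as convexity of $\mathcal L$ (Ji & Liang, 2023) or joint or blockwise PL conditions on the penalized objective (Xiao & Chen, 2024). We assume neither. General bi-level programs are hard (Jeroslow, 1985; Bolte et al., 2025), and optimizing a nonconvex $f$ over a solution manifold has cost exponential in its dimension (Masiha et al., 2025). In all our hard instances, $f$ is a known strongly convex quadratic.

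Several of our ingredients are classical. Convexifying a weakly convex penalty is standard (Vial, 1983; Drusvyatskiy & Paquette, 2019). The case $\nu\le1$ is a form of the well-posedness of projection near a set of positive reach (Federer, 1959). Zheng et al. (2026) use a gradient-norm penalty for bi-level problems. Our restoration step uses the Łojasiewicz path-length argument (see Gupta et al., 2021). Hiding a direction in high dimension goes back to Nemirovski & Yudin (1983).

## 3. Algorithm Design

### 3.1. Problem Reformulation

Let $f$ be $m$-strongly convex, and let $g$ be $L_g$-smooth with an $\ell_g$-Lipschitz Hessian. For $w=(x,y)$, define

$$\hat g(x)=\min_z g(x,z),\qquad p(w)=g(w)-\hat g(x),\qquad q(w)=\|\nabla_2g(w)\|.$$

With $\rho=2L_g/m$, we use two relaxations:

$$\Psi_{\rm I}=f+\frac p\rho=\max_z\psi_z,\qquad \psi_z(w)=f(w)+\frac{g(x,y)-g(x,z)}\rho,\tag{2}$$

$$\Psi_{\rm II}=f+\frac m{\ell_g}q=\max_{\|v\|\le1}\psi^v,\qquad \psi^v(w)=f(w)+\frac m{\ell_g}\langle v,\nabla_2g(w)\rangle.\tag{3}$$

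Each piece $\psi_z$ or $\psi^v$ equals $f$ plus an $m$-smooth function, so it is convex. Hence both relaxations are convex. They agree with $f$ at feasible points, so their minima are at most $\mathcal L^*$.

**Terminology.** We write $\nabla_1,\nabla_2$ for the gradients in $x,y$. A pair $w$ is an *$(\alpha,\epsilon)$-solution* if

$$f(w)\le\alpha\mathcal L^*+\epsilon\quad\text{and}\quad p(w)\le\epsilon.$$

### 3.2. Our Algorithm

The workers keep a common iterate. They estimate gradients by averaging local minibatches along a spanning tree, which takes at most $2K$ rounds per estimate.

> **Algorithm 1** Relax and restore
>
> **Input:** $\Psi\in\{\Psi_{\rm I},\Psi_{\rm II}\}$ and $\gamma\in(0,1/4]$.
>
> 1. Find $\bar w=(\bar x,\bar y)$ with $\Psi(\bar w)\le\min\Psi+\gamma$ by the subgradient method of Lemma A.2.
> 2. Starting from $y=\bar y$, estimate $\nabla_2g(\bar x,y)$ by a vector $v$ with error at most $\gamma^2$. If $\|v\|>\gamma$, set $y\leftarrow y-\gamma v/L_g$ and repeat.
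> 3. Return $\hat w=(\bar x,y)$.

### 3.3. Key Ideas in Algorithm 1

Eq. (2) is the reformulation that Zhang et al. use with $\rho=O(\epsilon/\kappa^3)$. Our $\rho$ does not depend on $\epsilon$, and $\bar w$ may be far from feasible. In exchange, convexity lets us compare $\bar w$ with the global optimum. The PL condition then bounds the cost of restoration by the penalty already paid.

## 4. Approximation Analysis

### 4.1. Assumptions

**Assumption 4.1.** The function $f$ is nonnegative, $L_f$-smooth and $m$-strongly convex in $(x,y)$.

**Assumption 4.2.** The function $g$ is $L_g$-smooth in $(x,y)$, and its Hessian is $\ell_g$-Lipschitz, with $\ell_g>0$.

**Assumption 4.3.** Each $g(x,\cdot)$ attains its minimum and is $\mu$-PL, that is, $q^2\ge2\mu p$.

**Assumption 4.4.** Each worker can draw independent unbiased gradients of its two losses, with variance at most $\sigma^2$. A bound $B\ge\max\{f(0),\|\nabla g(0)\|\}$ is known.

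Define

$$\kappa=\frac{L_g}\mu,\qquad\kappa_f=\frac{L_f}m,\qquad\nu=\frac{\ell_g\sqrt{2L_f\mathcal L^*}}{m\mu}.$$

*Polynomial* means polynomial in $L_f,L_g,\ell_g,1/\ell_g,1/m,1/\mu,B,\sigma,K$ and the inverse accuracy, with no dependence on dimension. The *threshold* of a class is the infimum of the ratios $\alpha\ge1$ for which $(\alpha,\epsilon)$-solutions can be found with probability $0.99$ at polynomial cost.

### 4.2. Approximation Thresholds

**Theorem 4.5.** *Suppose Assumptions 4.1–4.4 hold, and let $\epsilon>0$. For a suitable $\gamma$, Algorithm 1 uses polynomially many stochastic gradients and communication rounds, and returns an $(\alpha,\epsilon)$-solution with probability at least $0.99$, where:*

*(a) with $\Psi_{\rm I}$, $\alpha=1+2\kappa\kappa_f$;*

*(b) with $\Psi_{\rm I}$, $\alpha=(\sqrt\kappa+3)^2\kappa_f$ if every $Y^*(x)$ is a singleton;*

*(c) with $\Psi_{\rm II}$, $\alpha=1$ if $\nu\le1$, and $\alpha=\frac14(\nu+1/\nu)^2$ otherwise.*

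For the lower bounds, every worker holds $f$ and $g$, and a query returns their exact values and all derivatives at an arbitrary point. Call a ratio $\alpha$ *hard* for a class if there are $\epsilon,c>0$ and, for every $d$, a distribution over problems in the class such that:

- $d_x=d$, $d_y\le d+1$, and the constants in Assumptions 4.1–4.4 do not depend on $d$;
- every randomized algorithm making $N$ queries in total returns an $(\alpha,\epsilon)$-solution with probability at most $3(N+1)e^{-cd}$.

**Theorem 4.6.** *For every $\varepsilon\in(0,1)$ there is $\kappa_\varepsilon$ such that, for all $\kappa\ge\kappa_\varepsilon$ and $\kappa_f\ge1$, the following hold under Assumptions 4.1–4.4 with $\nu$ unrestricted.*

*(a) The ratio $(1-\varepsilon)\kappa\kappa_f$ is hard, even if $d_y=1$ and $g(x,\cdot)$ is $\mu$-strongly convex.*

*(b) The ratio $(2-\varepsilon)\kappa\kappa_f$ is hard.*

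**Theorem 4.7.** *There are absolute constants $c_*,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$, $\kappa_f\ge1$ and $\bar\nu>0$. Under Assumptions 4.1–4.4 with $\nu\le\bar\nu$, the ratio $c_*\min\{\kappa\kappa_f,\bar\nu^2\}$ is hard, even if $g(x,\cdot)$ is $\mu$-strongly convex.*

*Remark* 4.8. One can run both options and compare their outputs, to any additive accuracy at polynomial cost, by integrating $\nabla f$ along the segment between them. The theorems therefore give the following thresholds.

| Lower level | Regime | Threshold |
|---|---|---|
| PL or strongly convex | $\nu\le1$ | $1$ |
| PL or strongly convex | $\nu\le\bar\nu$, $\kappa\ge\kappa_0$ | $\Theta(1+\min\{\kappa\kappa_f,\bar\nu^2\})$ |
| Strongly convex, or PL with unique solutions | $\nu$ unrestricted, $\kappa\to\infty$ | $(1+o(1))\kappa\kappa_f$ |
| PL | $\nu$ unrestricted, $\kappa\to\infty$ | $(2+o(1))\kappa\kappa_f$ |

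*Remark* 4.9. Theorem 4.6(a) also applies within the class of Zhang et al., which requires $\nabla_2f$ to be bounded. Our instance has $f=\frac12\|x\|^2+\frac{\kappa_f}2y^2$ and $Y^*(x)\subset[-1,1]$. Replace $y^2$ by a smooth convex function that agrees with it on $[-2,2]$ and is affine on each side beyond $[-3,3]$. This leaves $\mathcal L$ and the proof unchanged, and all of their Assumptions 4.1–4.5 then hold.

*Remark* 4.10. Zhang et al. also assume that $\rho f+g$ is $\mu$-PL in $y$. If this holds for all small $\rho>0$ and $f$ is $C^2$, then our assumptions force unique lower-level solutions. Indeed, a coercive $C^2$ PL function has a unique minimizer (Criscitiello et al., 2025; see Masiha et al., 2025). Call this minimizer $y_\rho$. Every $y\in Y^*(x)$ satisfies $\|y-y_\rho\|\le\rho\|\nabla_2f(x,y)\|/\mu\to0$. So this additional assumption asymptotically halves the threshold.

### 4.3. Key Ideas in the Analysis

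**Where the constants come from.** Suppose the visible lower-level solution is at distance one from the desired solution $y=0$. Moving $x$ by $t$ in a hidden direction can raise $g$ by $L_gt^2/2$ at the first point and lower it by the same amount at the second. With unique solutions, the difference between the two values must change from $\mu/2$ to $-\mu/2$, which needs $t^2\approx1/\kappa$. Under the PL condition a near tie suffices, which needs only $t^2\approx1/(2\kappa)$. The difficulty is to preserve the PL inequality as the tie is approached. We do this with a second hidden direction, in $y$.

**Hiding with a small third derivative.** For Theorem 4.7, the term that moves the solution is visible and locally quadratic in $x$. A second block of lower-level variables makes every direction expensive except those near a hidden one.

## 5. A Toy Example

Let $f=\frac12(x^2+y^2)$ and $\Gamma\ge1$. Take a smooth convex $H$ with $H'(t)=t$ near zero, $|H'|\le1/\Gamma$, and compactly supported $H''\le1$. Put $v=y-1$ and

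$$g(x,y)=\tfrac12v^2+\Gamma xv+\Gamma H(v-x).$$

This function is $1$-strongly convex in $y$, and we may take $\kappa=3\Gamma+1$. Its optimality condition is $v+\Gamma x+\Gamma H'(v-x)=0$. Near $x=0$ this gives $y^*(x)=1$, so $x=0$ is a strict local minimizer with $\mathcal L(0)=1/2$.

The same condition gives $y^*(x)\le2-\Gamma x$. Hence $y^*$ vanishes somewhere in $(0,2/\Gamma]$, and $\mathcal L^*\le2/\Gamma^2$. The local minimizer has ratio at least $(\kappa-1)^2/36$, whereas Algorithm 1 guarantees $(\sqrt\kappa+3)^2$.

## 6. Conclusions

For nonnegative, smooth, strongly convex upper-level losses and large $\kappa$, two convex penalties determine the approximability of Eq. (1) up to constants. With $\nu$ unrestricted, the PL condition costs an asymptotic factor of two over strong convexity. This factor concerns algorithms that return the pair $(x,y)$. The sharp PL constant for returning only an $x$ with small $\mathcal L(x)$ remains open.

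## References

- Ball, K. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- Bolte, J., Le, Q.-T., Pauwels, E., and Vaiter, S. Geometric and computational hardness of bilevel programming. *Math. Program.*, 2025.
- Chen, L., Ji, K., and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026 version.
- Chen, L., Xu, J., and Zhang, J. On finding small hyper-gradients in bilevel optimization. *COLT*, 2024.
- Criscitiello, C., Rebjock, Q., and Boumal, N. If a smooth function is globally PŁ and coercive, then it has a unique minimizer. Online note, 2025.
- Drusvyatskiy, D. and Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
- Federer, H. Curvature measures. *Trans. AMS*, 1959.
- Gu, Z., Wu, Q., and Yang, J. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
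- Gupta, C., Balakrishnan, S., and Ramdas, A. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- Jeroslow, R. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.*, 1985.
- Ji, K. and Liang, Y. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*, 2023.
- Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Kwon, J., Kwon, D., Wright, S., and Nowak, R. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. *ICLR*, 2024.
- Masiha, S., Shen, Z., Kiyavash, N., and He, N. Superquantile–Gibbs relaxation for minima-selection in bilevel optimization. arXiv:2505.05991, 2025.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nouiehed, M., Sanjabi, M., Huang, T., Lee, J., and Razaviyayn, M. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.
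- Shen, H. and Chen, T. On penalty-based bilevel gradient descent method. *ICML*, 2023.
- Vial, J.-P. Strong and weak convexity of sets and functions. *Math. Oper. Res.*, 1983.
- Xiao, Q. and Chen, T. Unlocking global optimality in bilevel optimization: A pilot study. arXiv:2408.16087, 2024.
- Zhang, Y., Zhang, X., Thai, M. T., Wu, J., and Gao, H. Convergence analysis of decentralized Hessian-/Jacobian-free algorithm for nonconvex stochastic bi-level optimization. *ICML*, 2026.
- Zheng, Y., Li, J., and Li, Q. Exact-penalty prox-linear methods for bilevel optimization with $\ell_1$ lower-level gradient penalty. arXiv:2606.01055, 2026.

# A. Appendix

## A.1. Proof Sketch

**Step 1:** Implement Algorithm 1 with inexact gradients (Appendix A.2).

**Step 2:** Compare its output with the global optimum (Appendix A.3).

**Step 3:** Construct a smooth coordinate that queries cannot find (Appendix A.4).

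**Step 4:** Build the hard instances from that coordinate (Appendices A.5 and A.6).

## A.2. Fundamental Lemmas

Let $r=\sqrt{2f}$. Assumption 4.1 gives $\|\nabla f\|^2\le2L_ff$, and it places every $w$ within $r(w)/\sqrt m$ of the minimizer of $f$. Therefore

$$|r(w)-r(w')|\le\sqrt{L_f}\|w-w'\|,\qquad\|w-w'\|\le\frac{r(w)+r(w')}{\sqrt m}.\tag{4}$$

We use two known consequences of Assumptions 4.2 and 4.3. The first is quadratic growth (Karimi et al., 2016):

$$\operatorname{dist}(y,Y^*(x))\le\sqrt{2p(w)/\mu}\le q(w)/\mu.\tag{5}$$

The second is that $\hat g$ is $L_g(1+\kappa)$-smooth, with $\nabla\hat g(x)=\nabla_1g(x,z)$ for every $z\in Y^*(x)$ (Nouiehed et al., 2019, Lemma A.5; Zhang et al., 2026, Lemma A.3).

The feasible set is closed and $f$ is coercive, so Eq. (1) has a solution $w^*=(x^*,y^*)$.

**Lemma A.1.** *Started at any $w=(x,y)$, Step 2 of Algorithm 1 makes at most $2L_gp(w)/\gamma^3$ updates. It stops at a point $\hat y$ with*

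$$q(x,\hat y)\le2\gamma,\qquad\|\hat y-y\|\le(1+4\gamma)\sqrt{2p(w)/\mu}.$$

*Proof.* Let $p_j=p(x,y_j)$ and $u_j=\sqrt{2p_j}$. At an update, the gradient error is at most $\gamma\|v_j\|$. Smoothness and the PL inequality give

$$p_j-p_{j+1}\ge\frac\gamma{L_g}\Big(1-\frac{3\gamma}2\Big)\|v_j\|^2,\qquad\sqrt\mu\,u_j\le(1+\gamma)\|v_j\|.$$

The first inequality bounds the number of updates. Together they imply

$$u_j-u_{j+1}\ge\frac{p_j-p_{j+1}}{u_j}\ge\frac{1-3\gamma/2}{1+\gamma}\sqrt\mu\,\|y_{j+1}-y_j\|.$$

Sum over $j$ and use $(1+\gamma)/(1-3\gamma/2)\le1+4\gamma$. The bound on $q$ follows from the stopping rule. $\square$

**Lemma A.2.** *Step 1 of Algorithm 1 can be performed with polynomially many gradient estimates of inverse-polynomial accuracy.*

*Proof.* By Eqs. (4) and (5), $r(w^*)\le\sqrt{2\mathcal L(0)}\le r_0:=\sqrt{2B}+\sqrt{L_f}B/\mu$. Since $f\le\Psi$ and $\min\Psi\le\mathcal L^*$, the ball of radius $D=2r_0/\sqrt m$ about the origin contains $w^*$ and the minimizers of $\Psi$.

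Fix $\delta\in(0,1)$ and $w$ in this ball. We find a convex piece of $\Psi$ whose value at $w$ is at least $\Psi(w)-\delta$, and a vector $s$ within $\delta$ of its gradient at $w$.

- For $\Psi_{\rm I}$, Lemma A.1 with a sufficiently small tolerance gives $z$ with $p(x,z)\le\rho\delta$. Use $\psi_z$.
- For $\Psi_{\rm II}$, let $v$ be a normalized estimate of $\nabla_2g(w)$, or zero if the estimate vanishes. Use $\psi^v$. Its Hessian-vector product differs from $[\nabla g(x,y+tv)-\nabla g(x,y)]/t$ by at most $\ell_gt/2$.

In both cases the cost is polynomial, $\|s\|\le J$ for a polynomial $J$ independent of $\delta$, and

$$\Psi(w')\ge\Psi(w)+\langle s,w'-w\rangle-(1+2D)\delta$$

for every $w'$ in the ball. Take $T$ projected steps of size $D/(J\sqrt T)$ from the origin. Telescoping the squared distances gives $\sum_t\langle s_t,w_t-w'\rangle\le JD\sqrt T$. By convexity, the average iterate has error at most $JD/\sqrt T+(1+2D)\delta$. Choose $T$ and $\delta$ to make this at most $\gamma$. $\square$

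## A.3. Proof of Theorem 4.5

With $b$ samples per worker, an estimate has error above $\delta$ with probability at most $\sigma^2/(Kb\delta^2)$. A polynomial $b$ therefore makes all required estimates accurate with probability at least $0.99$. We work on this event.

Write $r^*=r(w^*)$ and $\bar r=r(\bar w)$. Let $\mathcal E$ denote any term bounded by $\gamma^{1/4}$ times a polynomial in the problem constants. We have $p(\hat w)\le2\gamma^2/\mu$ and $\bar r\le r^*+\mathcal E$. It suffices to prove $r(\hat w)\le\sqrt\alpha\,r^*+\mathcal E$ and then choose $\gamma$ inverse-polynomially small. Lemma A.1 and Eq. (4) give

$$r(\hat w)\le\bar r+\sqrt{2L_fp(\bar w)/\mu}+\mathcal E.\tag{6}$$

**Part (a).** Put $\beta=\rho L_f/\mu=2\kappa\kappa_f$. Applying Cauchy–Schwarz to Eq. (6),

$$r(\hat w)\le\sqrt{1+\beta}\,\sqrt{2\Psi_{\rm I}(\bar w)}+\mathcal E.\tag{7}$$

The claim follows from $\Psi_{\rm I}(\bar w)\le\mathcal L^*+\gamma$.

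**Part (b).** Let $Y^*(\bar x)=\{z\}$. The convex function $\psi_z$ has the same value and gradient as $\Psi_{\rm I}$ at $\bar w$. Since $\Psi_{\rm I}$ has a polynomial smoothness constant $L_\Psi$, this gradient has norm at most $\sqrt{2L_\Psi\gamma}$. Convexity and Eq. (5) at $(x^*,z)$ yield

$$\Psi_{\rm I}(\bar w)-2D\sqrt{2L_\Psi\gamma}\le\psi_z(w^*)\le\mathcal L^*-\frac\mu{2\rho}\|z-y^*\|^2.\tag{8}$$

If $\Psi_{\rm I}(\bar w)\le\mathcal L^*/2$, Eq. (7) gives ratio $\kappa\kappa_f+1/2$, which suffices. Otherwise, Eq. (8) gives $\sqrt{L_f}\|z-y^*\|\le\sqrt{\kappa\kappa_f}\,r^*+\mathcal E$. Also $\|\hat y-z\|\le2\gamma/\mu$ and $\|\bar x-x^*\|\le2r^*/\sqrt m+\mathcal E$. By Eq. (4),

$$r(\hat w)\le(1+2\sqrt{\kappa_f}+\sqrt{\kappa\kappa_f})r^*+\mathcal E\le(\sqrt\kappa+3)\sqrt{\kappa_f}\,r^*+\mathcal E.$$

**Part (c).** The bound $\Psi_{\rm II}(\bar w)\le\mathcal L^*+\gamma$ gives $q(\bar w)\le\frac{\ell_g}{2m}(r^{*2}-\bar r^2)+\mathcal E$. Put $k=\ell_g\sqrt{L_f}/(m\mu)$, so that $\nu=kr^*$. Eqs. (5) and (6) give

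$$r(\hat w)\le\bar r+\tfrac k2(r^{*2}-\bar r^2)+\mathcal E.$$

Over $\bar r\in[0,r^*]$, the maximum of the main term is $r^*$ if $\nu\le1$, and $\frac12(\nu+1/\nu)r^*$ otherwise. $\square$

## A.4. Hiding a Direction

**Lemma A.3.** *Suppose a random function $g$ agrees with a fixed smooth function $g_0$ on a random open set $\mathcal O$. Suppose $\Pr(w\notin\mathcal O)\le\pi$ for every fixed $w$. If $f$ is fixed, the output of any $N$-query algorithm lies outside $\mathcal O$ with probability at most $(N+1)\pi$.*

*Proof.* Fix the algorithm's randomness and run it on $g_0$. This fixes $N$ queries and an output. With probability at least $1-(N+1)\pi$, all of them lie in $\mathcal O$. In that event, induction shows that the run on $g$ is identical. $\square$

Mollify $t\mapsto\max\{t,1/4\}$ with an even kernel of radius $1/8$, and evaluate the result at $t=\|x\|$. This gives a smooth, positive, $1$-Lipschitz function $n(x)\ge\|x\|$ that equals $\|x\|$ for $\|x\|\ge1/2$. Its second and third derivatives have operator norm at most an absolute constant $c_0\ge1$.

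For $\delta\in(0,1/2]$ and a uniformly random unit vector $\theta\in\mathbb R^d$, define

$$s_\theta(x)=\frac{\langle\theta,x\rangle-\delta n(x)}{1-\delta}.$$

It has the following properties:

$$\|\nabla s_\theta\|\le\frac{1+\delta}{1-\delta},\qquad\|\nabla^2s_\theta\|,\ \|\nabla^3s_\theta\|\le2c_0\delta,\tag{9}$$

$$s_\theta(t\theta)=t,\qquad\nabla s_\theta(t\theta)=\theta\qquad(t\ge1/2),\tag{10}$$

$$\Pr(s_\theta(x)\ge0)\le e^{-d\delta^2/2}\quad\text{for every }x.\tag{11}$$

The last follows from the spherical cap bound $\Pr(\langle\theta,e\rangle\ge\delta)\le e^{-d\delta^2/2}$ for unit vectors $e$ (Ball, 1997, Lemma 2.2).

All instances below use

$$f(x,y)=\tfrac12\|x\|^2+\tfrac{\kappa_f}2\|y\|^2.$$

## A.5. Proof of Theorem 4.6

Fix $\eta\in(0,1/10]$. Until $\Gamma$ is introduced, all constants depend only on $\eta$.

**A scalar family.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$, zero outside $[-\eta,1+\eta]$, and monotone on each side of $[0,1]$. Define $\omega\ge0$ and $\phi$, with $\phi(0)=\phi'(0)=0$, as follows.

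- In case (a), $\omega=\chi$ and $\phi''=1+2\max\{\chi',0\}$.
- In case (b), $\omega(u)=\chi(u)(\eta+(1-\eta)u)$ and $\phi(u)=u^2/2$.

These functions are smooth. The integral $Z=\int\omega$ lies in $[1,1+2\eta]$ in case (a), and in $[\frac12,\frac12+2\eta]$ in case (b). Set

$$V(u)=\int_{-\infty}^u\omega-\frac Z2,\qquad\Phi(a,u)=\phi(u)-aV(u),\qquad a\in[0,2].$$

Then $|V|\le Z/2$, $\Phi(0,u)\ge u^2/2$, $\Phi(0,0)=0$ and $\partial_u\Phi(1,1)=0$.

In case (a), $\partial_u^2\Phi=\phi''-a\chi'\ge1$.

In case (b), a critical point satisfies $u=a\omega(u)$. If $a>0$, then $u>0$, because $\omega(0)>0$. Since $\chi'(u)\le0$ there,

$$\partial_u^2\Phi=1-\frac{u\omega'(u)}{\omega(u)}\ge\frac\eta{\eta+(1-\eta)u}>0.$$

If $a=0$, then $\partial_u^2\Phi=1$. Thus every critical point of the coercive function $\Phi(a,\cdot)$ is a nondegenerate local minimum, so there is exactly one. The ratio $(\partial_u\Phi)^2/[2(\Phi-\min_u\Phi)]$ therefore extends to a positive continuous function on $[0,2]\times\mathbb R$. It tends to one uniformly as $|u|\to\infty$. Hence all the functions $\Phi(a,\cdot)$ are $c_1$-PL for some $c_1>0$.

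**A ramp.** Take the $C^1$ function that vanishes for $t\le2\eta$, has second derivatives $2/Z$ and $-2/Z$ on the next two intervals of length $\sqrt Z$, and equals two afterwards. Mollify it with an even kernel of radius $\eta$ to obtain $a(t)\in[0,2]$. Then $a(t)=0$ for $t\le\eta$, and $|a''|\le2/Z$. By symmetry,

$$a(t^*)=1,\qquad t^*=\sqrt Z+2\eta.$$

**Claim.** In each case there is a smooth function $G(t,y)$ such that:

1. $|\partial_t^2G|\le1$, and $\partial_tG$ and all second and third derivatives of $G$ are bounded independently of $d$.
2. $G(t,\cdot)$ is $1$-strongly convex in case (a), and $(1-\eta)^2$-PL in case (b).
3. The point $y=0$ minimizes $G(t^*,\cdot)$.
4. For $t\le0$, $G(t,\cdot)$ does not depend on $t$, has minimum zero, and is at least $\frac12(1-y_1)^2$ on the unit ball.

In case (a), $G(t,y)=\Phi(a(t),1-y)$ has all four properties.

**The claim in case (b).** Let $y=(y_1,y')\in\mathbb R\times\mathbb R^d$, and draw a uniform unit vector $\vartheta\in\mathbb R^d$ independently of $\theta$. Put $A=\sqrt2(c_1^{-1/2}+1)$. Choose smooth functions with values in $[0,1]$ as follows.

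- $\zeta(y)$ is radial, equals one on the unit ball, vanishes for $\|y\|\ge R_0$, and satisfies $\|y\|\|\nabla\zeta\|\le\eta/(2A)$. A slowly decreasing function of $\log\|y\|$ works for large $R_0$.
- $b(t)$ equals one for $t\le0$ and zero for $t\ge\eta$.
- $\chi_0$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

For a small $\xi\in(0,1)$, define

$$k_t(v)=v\big(1-b(t)\chi_0(v/\xi)\big),$$

$$u(t,y)=1-y_1+A\big[\zeta(y)k_t(\langle\vartheta,y'\rangle)-(1-\zeta(y))y_1\big],$$

and set $G(t,y)=\Phi(a(t),u(t,y))$. For $\|y\|\ge R_0$ we have $u=1-(1+A)y_1$, so $u(t,\cdot)$ is onto $\mathbb R$. Since $u(t,0)=1$, property 3 holds.

For property 2, compute

$$\nabla_yu=-(1+A(1-\zeta))e_1+A\zeta k_t'\,(0,\vartheta)+A(k_t+y_1)\nabla\zeta.$$

The first two terms are orthogonal. The last has norm at most $\eta$, because $|k_t(v)|\le|v|$. For $t\le\eta$, we have $G=u^2/2$ and $\|\nabla_yu\|\ge1-\eta$, so $G(t,\cdot)$ is $(1-\eta)^2$-PL. For $t\ge\eta$, we have $k_t'=1$ and $\|\nabla_yu\|\ge A/\sqrt2-\eta\ge c_1^{-1/2}$, so $G(t,\cdot)$ is $1$-PL.

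For property 1, when $t\ge\eta$ we have $|\partial_t^2G|=|a''V|\le1$. When $t\le\eta$, we have $\partial_t^2G=(\partial_tu)^2+u\,\partial_t^2u$. Both derivatives of $u$ are $O(\xi)$. They vanish outside $\|y\|\le R_0$, and inside that ball $u$ is bounded independently of $\xi$. Fix $\xi$ small enough that $|\partial_t^2G|\le1$. The other derivative bounds follow from the chain rule inside the ball, and from the affine form of $u$ outside it.

Property 4 is needed, and is asserted for its last inequality, only at points that do not see $\vartheta$. Precisely, in case (b) that inequality is to be read on the unit ball intersected with

$$\mathcal U=\{y:\ |\langle\vartheta,y'\rangle|<\xi\ \text{ or }\ \|y\|>R_0\}.$$

For $t\le0$, the function $G=u^2/2$ does not depend on $t$ and has minimum zero. On $\mathcal U$ we have $u=1-(1+A(1-\zeta))y_1$. This is independent of $\vartheta$, and equals $1-y_1$ when $\|y\|\le1$. For each fixed $y$, the cap bound gives $\Pr(y\notin\mathcal U)\le2e^{-d\xi^2/(2R_0^2)}$. In case (a), set $\mathcal U=\mathbb R$.

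**The instance.** Define

$$g(x,y)=G\big(s_\theta(\sqrt\Gamma x),y\big).$$

Its Hessian in $x$ is $\Gamma(\partial_t^2G\,\nabla s_\theta\nabla s_\theta^\top+\partial_tG\,\nabla^2s_\theta)$. By Eq. (9), this has norm at most $(1+\eta)\Gamma$ once $\delta$ is small in terms of $\eta$. The mixed block is $O_\eta(\sqrt\Gamma)$, and the $y$ block is $O_\eta(1)$. For all large $\Gamma$, we may therefore take

$$L_g=(1+2\eta)\Gamma,\qquad\mu=(1-\eta)^2.$$

Every sufficiently large $\kappa$ arises in this way. The constants $\ell_g$ and $B$ are finite and independent of $d$.

By Eq. (10) and property 3, the pair $(t^*\theta/\sqrt\Gamma,0)$ is feasible. Thus $\mathcal L^*\le t^{*2}/(2\Gamma)$.

Let $\mathcal O=\{(x,y):s_\theta(\sqrt\Gamma x)<0,\ y\in\mathcal U\}$. Lemma A.3 applies with $\pi=3e^{-cd}$, where $c>0$ depends only on $\eta$. Take $\epsilon=\eta^2/2$. On $\mathcal O$ we have $\hat g(x)=0$, and $p(w)\le\epsilon$ forces $\|y\|\ge1-\eta$. It follows that $f(w)-\epsilon\ge\kappa_f(1-2\eta)/2$. Hence an $(\alpha,\epsilon)$-solution in $\mathcal O$ requires

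$$\alpha\ge\frac{(1-2\eta)\kappa_f\Gamma}{t^{*2}}=\frac{(1-2\eta)(1-\eta)^2}{(1+2\eta)(\sqrt Z+2\eta)^2}\,\kappa\kappa_f.$$

As $\eta\to0$, the coefficient tends to one in case (a) and to two in case (b). $\square$

## A.6. Proof of Theorem 4.7

Fix smooth functions with the following properties.

- $Q:\mathbb R^d\to[0,2]$ has a fixed radial profile, equals $\|x\|^2$ on the unit ball, and is constant for $\|x\|\ge2$.
- $S(v)=v$ on $[-2,2]$, and $S'$ has compact support.
- $P=0$ on $[-1,1]$, and $P''\ge2|S''|$ has compact support.
- $h$ is convex, vanishes on $(-\infty,0]$, and has $h'=1$ on $[1,\infty)$.

The function $E(x,v)=Q(x)S(v)+P(v)$ is convex in $v$. Its second and third derivatives are bounded by absolute constants.

For $R>0$, put $M=\max\{1,R\}$ and $\delta=1/(2c_0M)$. With $y=(y_1,z)\in\mathbb R\times\mathbb R^d$, define

$$g(x,y)=\tfrac12(y_1-R)^2+RM^3E\Big(\frac xM,\frac{y_1}M\Big)+\|z\|^2+R\,h(s_\theta(x+z))-R\langle x,z\rangle.$$

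**Regularity.** For fixed $x$, the variables $y_1$ and $z$ separate. The curvature in $y_1$ is at least one. Since $0\le h'\le1$, Eq. (9) shows that the curvature in $z$ is at least $2-2c_0\delta R\ge1$. So $g(x,\cdot)$ is $1$-strongly convex. Differentiating term by term shows that $g$ is $C(1+R^2)$-smooth with a $CR$-Lipschitz Hessian, for an absolute constant $C$.

**The optimum.** For $\|x\|\le1$ and $|y_1|\le M$, the second term of $g$ equals $R\|x\|^2y_1$. Therefore

$$y_1^*(x)=R(1-\|x\|^2)\qquad(\|x\|\le1).\tag{12}$$

At $x=\theta$ and $z=0$, Eq. (10) gives $\nabla_zg=R\theta-R\theta=0$. Thus $(\theta,0)$ is feasible. This gives $\mathcal L^*\le1/2$ and $\nu\le CR\sqrt{\kappa_f}$.

**The algorithm's output.** Let

$$\mathcal O=\{(x,y):\ s_\theta(x+z)<0,\ \ s_\theta((1+R/2)x)<0\}.$$

On $\mathcal O$, the term containing $\theta$ vanishes. By Eq. (11), Lemma A.3 applies with $\pi=2e^{-d\delta^2/2}$.

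For a point of $\mathcal O$, the second condition shows that $z^*(x)=Rx/2$. If $\|x\|\ge1/2$, this has norm at least $R/4$. Otherwise Eq. (12) gives $y_1^*(x)\ge3R/4$. In either case, $\|y^*(x)\|\ge R/4$.

Take $\epsilon=R^2/512$. By Eq. (5), $p(w)\le\epsilon$ forces $\|y\|\ge3R/16$, and hence $f(w)-\epsilon\ge\kappa_fR^2/64$. So an $(\alpha,\epsilon)$-solution in $\mathcal O$ requires $\alpha\ge\kappa_fR^2/32$.

Finally, set $\kappa_0=2C$ and

$$R^2=\min\Big\{\frac\kappa{2C},\ \frac{\bar\nu^2}{C^2\kappa_f}\Big\}.$$

Then $g$ is $\kappa$-smooth, $\mu=1$ and $\nu\le\bar\nu$. Moreover, $\kappa_fR^2/32>c_*\min\{\kappa\kappa_f,\bar\nu^2\}$ for an absolute constant $c_*>0$. $\square$
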